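# Mixtures of Binary Latent Gaussian Graphical Models: Recoverability, Sparsity, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent Gaussian model for binary data is determined by its two-dimensional marginals, but a mixture of such models is not. We determine how many components can be recovered from marginals of each higher order. For $p$ variables, let $N_d=\sum_{k\le d}\binom pk$. Consider a mixture of $G\ge2$ components with unknown weights, thresholds and correlation matrices. Its $d$-dimensional marginals identify almost every parameter if $GN_2<N_d$, and almost no parameter if $GN_2>N_d$. In particular, three-dimensional marginals suffice if and only if $p\ge 3G+1$. We extend the result to unknown sparse networks, of which three-dimensional marginals can identify on the order of $p^2$. A penalized marginal likelihood recovers the networks and estimates the parameters at the root-$n$ rate.

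## 1. Introduction

The latent Gaussian copula model of Fan et al. (2017) describes a binary vector by thresholding a Gaussian vector, whose precision matrix is the network of interest. When the sample pools several populations, each with its own network, the natural model is a finite mixture.

Huang et al. (2025) place the binary model in their *marginally recoverable* family, whose parameters can be estimated one pair of variables at a time. They extend this approach to mixtures, and verify their conditions for Poisson log-normal mixtures and for a single binary component. The remaining combination, a mixture of binary components, behaves differently. A $2\times2$ table with known margins has one degree of freedom, so it cannot determine several correlations. Their closing discussion proposes using marginals of a higher order $d$. *This raises the question of how many binary networks the marginals of order $d$ can separate.*

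Thresholded Gaussian mixtures go back at least to Everitt (1988). For their pairwise likelihood, Ranalli & Rocci (2015) give the necessary condition that parameters must not outnumber degrees of freedom. For the related latent trait mixtures, identifiability is checked numerically through the information matrix (Gollini & Murphy, 2014; Tang et al., 2014). *To our knowledge, no sufficient condition is known for two components with unrestricted correlation matrices, even from the full distribution.*

Much more is known when the variables are independent within each component. Allman et al. (2009) prove generic identifiability from the full distribution when $p\ge2\lceil\log_2G\rceil+1$. Casarotti & Mella (2019) reach $G\le\lfloor2^p/(p+1)\rfloor-1$ for $p\ge5$. *These results treat components as rank-one tensors, and so cover only empty networks.*

We make three contributions.

1) For unrestricted correlation matrices, we show that the parameter count is the threshold for generic global identifiability, for every $p$ and $d$. When the count holds with equality we prove only local identifiability. Equality never occurs for $d=3$.

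2) For sufficiently connected networks, we show that the true mixture is generically the unique sparsest one with the given marginals.

3) We give an estimator that uses only $d$-dimensional integrals, with an exponential error bound and exact network recovery.

The proof replaces the conditional normal probabilities in the Jacobian by free variables, which turns its rank into a matching problem. Global uniqueness then follows from a Hessian criterion that we adapt from the theory of tensor decompositions (Chiantini & Ciliberto, 2002; Chiantini et al., 2014).

## 2. Mixtures of Binary Graphical Models

We begin with notation. Throughout, $2\le d\le p$ and $G\ge2$. Let $[p]=\{1,\dots,p\}$ and $\mathcal S=\{S\subseteq[p]:|S|\le d\}$, so that $|\mathcal S|=N_d$. A subscript $S$ selects a subvector or principal submatrix. We identify a graph on $[p]$ with its edge set, and write $\Phi$ for the standard normal distribution function.

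**Definition 2.1** (Binary latent Gaussian mixture). A *component* is the law of

$$Y_j=I(Z_j\le t_j),\quad j\in[p],\qquad Z\sim N_p(0,\Sigma),$$

where $t\in\mathbb R^p$ and $\Sigma$ is a positive definite correlation matrix. Its *network* is the set of pairs $jk$ with $(\Sigma^{-1})_{jk}\ne0$. A *mixture* combines components with positive weights $\pi_g$ that sum to one.

A component is the model of Example 2.6 in Huang et al. (2025), with the monotone transformation absorbed into the thresholds.

We parametrize $\Sigma$ by its matrix $\kappa$ of partial correlations, with zero diagonal. Thus $\Sigma(\kappa)$ is $(I-\kappa)^{-1}$ rescaled to unit diagonal, and $\Sigma(\kappa)=I+\kappa+O(\|\kappa\|^2)$. For a graph $E$, let $\mathcal V_E$ be the set of $\theta=(t,\kappa)$ such that $I-\kappa\succ0$ and $\kappa$ vanishes off $E$. It is an open convex subset of $\mathbb R^{p+|E|}$.

A mixture has parameter $\omega=(\pi_g,\theta_g)_{g\le G}$, and $\|\omega\|_0$ denotes the total number of edges in its networks. Define vectors in $\mathbb R^{\mathcal S}$ by

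$$m_S(\theta)=\Pr(Z_j\le t_j\text{ for all }j\in S),\qquad M(\omega)=\sum_{g=1}^G\pi_g\,m(\theta_g).$$

By inclusion–exclusion, $M(\omega)$ and the $d$-dimensional marginals are linear functions of each other. The map $m$ is injective, because $m_j=\Phi(t_j)$ and $m_{jk}$ is strictly increasing in the correlation $\sigma_{jk}$.

**Definition 2.2.** A parameter $\omega$ is *$d$-identified* in a class of mixtures if every $\omega'$ in the class with $M(\omega')=M(\omega)$ is a relabeling of $\omega$.

Marginals of a mixture are mixtures of the same kind, so this is what the $d$-marginal recoverability of Huang et al. (2025) requires here.

*Remark* 2.3. Some exceptional parameters are unavoidable. If all thresholds are zero, the law is invariant under $Y\mapsto\mathbf 1-Y$. Its three-dimensional marginals then depend only on the numbers $\sum_g\pi_g\arcsin\sigma_{gjk}$. We therefore state results for Lebesgue almost every parameter.

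## 3. Estimation from Higher-Order Marginals

Let $Y_1,\dots,Y_n$ be independent observations from a mixture, and let $h_S(\cdot\,;\omega)$ be the probability mass function of the coordinates in $S$. For a compact set $\mathcal O$ of $G$-component parameters and $\lambda>0$, define

$$\hat\omega\in\arg\max_{\omega\in\mathcal O}\ \frac1n\sum_{i=1}^n\sum_{|S|=d}\log h_S(Y_{iS};\omega)-\lambda\|\omega\|_0. \tag{1}$$

This is a penalized composite likelihood (Varin et al., 2011). The marginals are fitted jointly. This matters for $d=3$, because a single three-way table has seven degrees of freedom, while two components on three variables have thirteen parameters.

## 4. Theoretical Properties

We first state two conditions on graphs $E_1,\dots,E_G$.

**Condition 4.1** (Connectivity). *Each $E_g$ remains connected after any $d-2$ or fewer vertices are deleted.*

**Condition 4.2** (Counting). *No pair is an edge of more than $w$ of the graphs, where*

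$$G(p+1)+w\binom p2<N_d .$$

**Theorem 4.3** (Identification of the networks). *Assume Conditions 4.1 and 4.2. Almost every $\omega$ with $\theta_g\in\mathcal V_{E_g}$ for all $g$ is $d$-identified among all mixtures with at most $G$ components and at most $\sum_g|E_g|$ edges in total.*

The networks are not assumed known, and the competing mixtures need not satisfy either condition. For complete graphs the restriction on edges is vacuous, and we obtain a sharp threshold.

**Theorem 4.4** (Threshold). *Let the correlation matrices be unrestricted.*

*(i) If $GN_2<N_d$, almost every $\omega$ is $d$-identified among all mixtures with at most $G$ components.*

*(ii) If $GN_2\ge N_d$, then near almost every $\omega$ the parameters with the same $d$-dimensional marginals form a manifold of dimension exactly $GN_2-N_d$.*

**Corollary 4.5.** *Let the correlation matrices be unrestricted.*

*(i) Three-dimensional marginals identify almost every $G$-component mixture if and only if $p\ge3G+1$.*

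*(ii) Suppose $(p,G)\notin\{(5,2),(90,2^{78})\}$. The full distribution identifies almost every $G$-component mixture if and only if $G<2^{p+1}/(p^2+p+2)$.*

For example, with $p=50$, pairs identify one component, triples identify 16, and quadruples identify 196.

Sparsity can raise these limits. For odd $p$, split the complete graph into $(p-1)/2$ Hamilton cycles by Walecki's construction, and use each cycle $w$ times. For $d=3$, Condition 4.1 holds and Condition 4.2 reads $G(2p+1)<N_3$. This is again the exact parameter count, and it allows $G=(1-o(1))p^2/12$.

Finally, let $\operatorname{dist}$ denote Euclidean distance minimized over relabelings.

**Theorem 4.6** (Rate of convergence and network recovery). *Assume Conditions 4.1 and 4.2. For almost every true parameter $\omega^*$ as in Theorem 4.3 and every compact $\mathcal O\ni\omega^*$, there are $c,\lambda_0>0$ with the following property. For $0<\lambda\le\lambda_0$ and $\epsilon>0$, with probability at least*

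$$1-2^{d+1}\binom pd\exp\{-cn\min(\lambda,\epsilon^2)\},$$

*the networks of $\hat\omega$ are $E_1,\dots,E_G$ up to relabeling, and $\operatorname{dist}(\hat\omega,\omega^*)\le\epsilon$.*

Taking $\lambda=(\log n)/n$ gives consistent selection of all the networks and root-$n$ estimation. All proofs are in Appendix A.

## 5. Discussion

Moving from pairs to triples makes binary mixtures generically recoverable, with a number of components that grows with the dimension. For unrestricted components, no obstruction appears below the parameter count at any order.

Three questions remain. We have not decided global uniqueness when $GN_2=N_d$. We do not know how far Condition 4.1 can be weakened; for $d=3$ it admits cycles and graphs of bandwidth two, but excludes trees. Lastly, the constants in Theorem 4.6 depend on $\omega^*$ and problem (1) is nonconvex, so uniform rates for growing $p$ and efficient algorithms require further work.

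# A. Theoretical Results and Proofs

## A.1. Notation

Fix graphs satisfying Condition 4.1, and put $\mathcal V=\prod_g\mathcal V_{E_g}$ and $\mathcal P=(0,\infty)^G\times\mathcal V$. We drop the constraint $\sum_g\pi_g=1$. This is harmless because $M_\emptyset=\sum_g\pi_g$ and all exceptional sets are invariant under scaling $\pi$. We often use that a nonzero real analytic function on a connected open set vanishes only on a null set.

Consider one component. Let $\phi_A$ be the density of $Z_A$ at $t_A$, with $\phi_\emptyset=1$. For $A\subseteq S\in\mathcal S$, put

$$U_{A,S}=\Pr(Z_j\le t_j\text{ for all }j\in S\setminus A\mid Z_A=t_A).$$

Thus $U_{A,A}=1$, and we set $U_{A,S}=0$ if $A\not\subseteq S$. These functions are real analytic in $\theta$. A superscript $g$ indicates the component.

Write $\partial_j=\partial/\partial t_j$ and $\partial_A=\prod_{j\in A}\partial_j$. Direct differentiation and the identity of Plackett (1954) give

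$$\partial_Am_S=\phi_AU_{A,S},\qquad \partial m_S/\partial\sigma_{jk}=\partial_j\partial_km_S. \tag{2}$$

Given $Z_A=t_A$, let $Z_k$ have mean $\beta_{A,k}^\top t_A$ and standard deviation $\tau_{A,k}$. Put $z_{A,k}=(t_k-\beta_{A,k}^\top t_A)/\tau_{A,k}$. Then $U_{A,S}$ is a normal distribution function, with correlations not depending on $t$, evaluated at $(z_{A,k})_{k\in S\setminus A}$. Its gradient in $t$ is therefore

$$\nabla U_{A,S}=\sum_{k\in S\setminus A}U_{A\cup k,S}\,\nabla\Phi(z_{A,k}). \tag{3}$$

For $\ell\in\mathbb R^{\mathcal S}$, put

$$u_C=\partial_C(\ell^\top m)=\phi_C\sum_SU_{C,S}\ell_S, \tag{4}$$

which is zero when $|C|>d$. By (3),

$$\partial_ju_C=\begin{cases}u_{C\cup j},& j\notin C,\\ -(\Sigma_C^{-1}t_C)_j\,u_C-\sum_{k\notin C}(\beta_{C,k})_j\,u_{C\cup k},& j\in C.\end{cases} \tag{5}$$

Recurrences of this kind are well known; see Koyama & Takemura (2015).

Let $\mathbb M$ be the field of quotients of real analytic functions of $(t_1,\dots,t_G)\in\mathbb R^{Gp}$. Let $\mathbb K_0$ be the subfield generated by the real polynomials and the exponentials of real quadratic forms. Call $\Sigma$ *faithful* if $(\Sigma_S)^{-1}$ has no zero entry for any nonempty $S\in\mathcal S$.

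## A.2. Lemmas

The first lemma is Ostrowski's theorem (see Kolchin, 1968). The second applies it to the iterated integrals in (3), in the spirit of Chen (1977) and Aomoto (1977). We include both proofs.

**Lemma A.1.** *Let $\mathbb R\subseteq\mathbb K\subseteq\mathbb M$ be a field closed under partial derivatives. Suppose that $y_1,\dots,y_r\in\mathbb M$ have all their partial derivatives in $\mathbb K$ and are algebraically dependent over $\mathbb K$. Then a nontrivial real linear combination of them lies in $\mathbb K$.*

*Proof.* Pass to a minimal dependent subfamily. Then $y_1,\dots,y_{r-1}$ are independent, and $y_r$ has a minimal polynomial $y^k+ay^{k-1}+\cdots$ over $\mathbb K'=\mathbb K(y_1,\dots,y_{r-1})$. Differentiating its equation gives equations of lower degree, so $\nabla(ky_r+a)=0$. Hence $y_r\in\mathbb K'$.

The derivations $\partial/\partial y_i$ of $\mathbb K'$ over $\mathbb K$ commute with $\nabla$, as one checks on generators. So each $c_i=\partial y_r/\partial y_i$ is a real constant, and $y_r-\sum_{i<r}c_iy_i\in\mathbb K$. ∎

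**Lemma A.2.** *Fix faithful $\Sigma_1,\dots,\Sigma_G$. The functions $U^g_{A,S}$, for $g\le G$ and $A\subsetneq S\in\mathcal S$, are algebraically independent over $\mathbb K_0$.*

*Proof.* Call $|S\setminus A|$ the length of $U^g_{A,S}$. Let $\mathbb K_r$ be generated over $\mathbb K_0$ by the functions of lengths $1,\dots,r$. By (3), it is closed under derivatives and contains the derivatives of the functions of length $r+1$. Assume inductively that its generators are independent. By Lemma A.1, it suffices to show that no nontrivial real combination

$$F=\sum_g\ \sum_{A\subset S,\ |S\setminus A|=r+1}c^g_{A,S}\,U^g_{A,S}$$

lies in $\mathbb K_r$. Suppose that one does.

*Case $r=0$.* Here $F$ is a combination of the functions $\Phi(z^g_{A,k})$. For $S=A\cup k$, the form $z_{A,k}$ is a multiple of $(\Sigma_S^{-1}t_S)_k$, so by faithfulness it involves exactly the variables in $S$. Forms with the same $S$ come from different rows of an invertible matrix. The forms $z^g_{A,k}$ are therefore pairwise nonproportional.

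Choose $v\in\mathbb R^{Gp}$ at which their absolute values are distinct and nonzero, and at which the denominator of $F\in\mathbb K_0$ is nonzero. Let $F_\infty=\lim_{s\to\infty}F(sv)$. Keeping the slowest decaying term gives

$$F(sv)-F_\infty=c\,\Phi(-as)\,(1+O(e^{-\gamma s^2}))$$

with $c\ne0$ and $a,\gamma>0$. Since $F\in\mathbb K_0$, the left side also equals $R(s)e^{bs^2}(1+O(e^{-\gamma's^2}))$, for a nonzero rational function $R$ and some $\gamma'>0$.

It follows that $b=-a^2/2$, and that $R(s)/c$ has the same asymptotic series as $e^{a^2s^2/2}\Phi(-as)$, namely

$$(2\pi)^{-1/2}\sum_{k\ge0}(-1)^k(2k-1)!!\,(as)^{-2k-1}.$$

This series diverges for every $s$, whereas the series of a rational function converges for large $s$. This is a contradiction.

*Case $r\ge1$.* Fix a component with a nonzero coefficient and omit its superscript. For $B\subsetneq T\in\mathcal S$, let $\delta_{B,T}$ be the derivation of $\mathbb K_r$ that vanishes on $\mathbb K_0$ and on the generators of the other components, and satisfies

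$$\delta_{B,T}U_{A,S}=I(S=T)\,U_{A,B}.$$

It exists by the induction hypothesis, and the formula also holds when $A=S$ or $A\not\subseteq S$. By (3), $\delta_{B,T}\nabla U_{A,S}=I(S=T)\nabla U_{A,B}$ for all lengths up to $r+1$. Hence $\delta_{B,T}$ commutes with $\nabla$ on $\mathbb K_r$, and

$$\delta_{B,T}F=\sum_Ac_{A,T}U_{A,B}+\text{constant}. \tag{6}$$

Choose $A_0\subsetneq B\subsetneq T$ with $c_{A_0,T}\ne0$, and put $\delta_1=\delta_{A_0,B}$ and $\delta_2=\delta_{B,T}$. On a generator of this component,

$$\delta_2\delta_1U_{A,S}=0,\qquad \delta_1\delta_2U_{A,S}=I(S=T)U_{A,A_0}=0,$$

because $S=T$ forces $|A|\ge|T|-r>|A_0|$. So the derivation $\delta_1\delta_2-\delta_2\delta_1$ vanishes on $\mathbb K_r$. But (6) gives $\delta_1\delta_2F=c_{A_0,T}$ and $\delta_2\delta_1F=0$, a contradiction. ∎

Introduce variables $X^g_{A,S}$ for $A\subsetneq S\in\mathcal S$, with the same conventions as for $U$ at other indices. From now on $\theta=(\theta_g)_g\in\mathcal V$. Call $F(\theta,X)$ *admissible* if it is a polynomial in $X$, the thresholds and the densities $\phi^g_A$, with coefficients analytic in the partial correlations.

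**Lemma A.3** (Transfer). *If an admissible $F$ is nonzero at one real point $(\theta^0,X^0)$, then $F(\theta,U(\theta))\ne0$ for almost every $\theta\in\mathcal V$.*

*Proof.* We first show that faithful matrices are dense. Take distinct $j,k\in S\in\mathcal S$ and put $C=S\setminus\{j,k\}$. The $(j,k)$ entry of $(\Sigma_S)^{-1}$ vanishes exactly when $\operatorname{Cov}(Z_j,Z_k\mid Z_C)=0$. This happens exactly when the $(j,k)$ entry of $(I-\kappa_{[p]\setminus C})^{-1}$ vanishes. By Condition 4.1, some path joins $j$ to $k$ outside $C$. The Neumann series then shows that the last entry is positive when all edge weights are small and positive. It is therefore nonzero for almost every $\kappa$.

By continuity, we may now assume that all components of $\theta^0$ are faithful. With their correlations fixed, $F$ is a nonzero polynomial in $X$ over $\mathbb K_0$. By Lemma A.2, the analytic function $F(\theta,U(\theta))$ is not identically zero. ∎

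Call $(g,A)$ a *row* if $|A|\le1$ or $A\in E_g$. Join it to the *column* $S\in\mathcal S$ when $A\subseteq S$.

**Lemma A.4** (Matching). *Under Condition 4.2, the rows can be matched to distinct columns even after any one column is deleted. If all graphs are complete and $GN_2\ge N_d$, some matching covers every column.*

*Proof.* Put $W=G(p+1)+w\binom p2$, taking $w=G$ in the second case. Let $\mathcal R$ be a nonempty set of rows, $\mathcal U$ its set of neighbors, and $\alpha_k$ the fraction of $k$-sets that lie in $\mathcal U$.

The family $\mathcal U$ is closed under taking supersets in $\mathcal S$. Counting inclusions between consecutive sizes gives $\alpha_0\le\dots\le\alpha_d$, and clearly $\alpha_2>0$. Since $|\mathcal R|\le G\alpha_0+Gp\alpha_1+w\binom p2\alpha_2$,

$$|\mathcal U|-|\mathcal R|\ge\sum_{k=3}^d\binom pk\alpha_k-(G-1)(\alpha_0+p\alpha_1)-(w-1)\binom p2\alpha_2\ge\alpha_2(N_d-W).$$

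In the first case $|\mathcal U|\ge|\mathcal R|+1$, so Hall's theorem applies after deleting a column. In the second case there are $W$ rows and $|\mathcal R|-|\mathcal U|\le W-N_d$. The deficiency form of Hall's theorem gives a matching of size $N_d$. ∎

For a graph $E$ and numbers $u_C$, let $H^0(u)$ be the matrix indexed by the vertices and edges of $E$, viewed as sets, with entries

$$H^0(u)_{A,B}=(-1)^{|A\cap B|}u_{A\cup B}.$$

**Lemma A.5.** *If $p\ge5$ and $E$ is connected and contains a cycle, then $H^0(u)$ is invertible for some $u$ supported on triples.*

*Proof.* For such $u$,

$$H^0(u)=\begin{pmatrix}0&K\\K^\top&-L\end{pmatrix},\qquad K_{j,e}=I(j\notin e)\,u_{j\cup e},\quad L_{e,f}=I(|e\cap f|=1)\,u_{e\cup f}.$$

It suffices that $K$ has rank $p$ and that $L$ is negative definite on $\ker K$. Indeed, a null vector $(x,y)$ satisfies $Ky=0$ and $y^\top Ly=0$. Then $y=0$, and $K^\top x=0$ gives $x=0$.

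Take $u=1$ on all triples, and let $\Gamma$ be the unsigned vertex–edge incidence matrix. Then

$$K=(\tfrac12\mathbf 1\mathbf 1^\top-I)\Gamma,\qquad L=\Gamma^\top\Gamma-2I.$$

The first factor of $K$ is invertible, so $\ker K=\ker\Gamma$. On this space $y^\top Ly=-2\|y\|^2$. The left kernel of $\Gamma$ consists of the vectors that alternate in sign along every edge. Thus $K$ has rank $p$, and we are done, unless $E$ is bipartite.

Suppose $E$ is bipartite, with classes of sizes $n_1,n_2\ge2$. Then $K$ has rank $p-1$. Its left kernel is spanned by the vector $x$ that equals $n_2-1$ on the first class and $1-n_1$ on the second. Let $y\in\ker K$ alternate between $1$ and $-1$ along a cycle and vanish elsewhere.

Choose an edge $kl$ of the cycle. Since $p\ge5$, there is a vertex $j$ different from $k$, $l$ and their neighbors on the cycle. Adding $\varepsilon$ to $u_{jkl}$ changes $K$ to $K+\varepsilon K'$, where $x^\top K'y=x_jy_{kl}\ne0$. For $\varepsilon\neq0$, the range of the new matrix contains $K'y$, which is outside the range of $K$. It also contains vectors that tend to a basis of the range of $K$ as $\varepsilon\to0$. So its rank is $p$ for small $\varepsilon\ne0$. Unit vectors in its kernel can accumulate only in $\ker K$, so negative definiteness persists. ∎

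Let $J(\theta)$ be the matrix whose rows are the vectors $m(\theta_g)$ and their partial derivatives in the coordinates of $\mathcal V_{E_g}$. Up to positive row factors, it is the transposed Jacobian of $M$ on $\mathcal P$.

**Lemma A.6.** *The following statements hold for almost every $\theta\in\mathcal V$.*

*(i) If all graphs are complete and $GN_2\ge N_d$, then $J(\theta)$ has rank $N_d$.*

*(ii) Under Condition 4.2, $J(\theta)$ has full row rank. Moreover, for each $g$ there is $\ell\in\ker J(\theta)$ such that the Hessian of $\ell^\top m$ on $\mathcal V_{E_g}$ is invertible at $\theta_g$.*

*Proof.* Express $J$ through (2) and the chain rule, and replace $U$ by $X$. This gives a matrix $J(\theta,X)$ with admissible entries. Let $\theta^0$ have $t_g=\mathbf 1$ and $\kappa_g=0$ for every $g$. The entry of $J(\theta^0,X)$ in row $(g,A)$ and column $S$ is $\phi_AX^g_{A,S}$.

If each row is multiplied by a new variable, the nonzero entries become algebraically independent. So a minor is a nonzero polynomial whenever its rows and columns can be matched. Choose a real $X^0$ at which all these minors are nonzero. Lemmas A.4 and A.3 give (i).

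Now assume Condition 4.2. Since $G\ge2$ and $w\ge1$, it forces $d\ge3$ and $p\ge5$. By Lemma A.4, $J(\theta^0,X^0)$ keeps full row rank when any one column is deleted. Every column is thus a combination of the others, so there is a kernel vector $\ell^0$ with no zero entry.

Fix $g$. By (2), (5) and the chain rule, the Hessian of $\ell^\top m$ has the form $H(\theta_g,u)$. Here $H$ is linear in the numbers (4), polynomial in $t_g$, and analytic in $\kappa_g$. At $\kappa_g=0$, the second line of (5) reads $\partial_ju_C=-t_ju_C$. The second derivatives of $\Sigma(\kappa)$ multiply only those $u_C$ with $|C|=2$. Consequently,

$$H(\theta^0_g,u)=H^0(u)\quad\text{whenever }u_C=0\text{ for all }|C|\le2.$$

Since $d\ge3$, Condition 4.1 implies that $E_g$ contains a cycle. By Lemma A.5 and a small perturbation, there is $u^*$ with $H^0(u^*)$ invertible and with $u^*_C\ne0$ exactly when $3\le|C|\le d$.

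We realize $u^*$ by a kernel vector. Put $\ell^1_S=\ell^0_S$ for $|S|\le2$, and $\ell^1_S=u^*_S/\phi_S$ otherwise. Define $X^1$ as follows.

- For each row $(i,A)$, put $X^{1,i}_{A,S}=X^{0,i}_{A,S}\,\ell^0_S/\ell^1_S$. This rescales columns and preserves $X_{A,A}=1$. So $J(\theta^0,X^1)$ has full row rank and annihilates $\ell^1$.
- For each pair $C\notin E_g$, choose the entries $X^{1,g}_{C,S}$ so that $\sum_SX^{1,g}_{C,S}\ell^1_S=0$. This is possible because $C$ lies in a triple. These entries do not occur in $J(\theta^0,X)$.
- Set all remaining variables to zero.

Formula (4), evaluated at $\theta^0$ with $X^{1,g}$ and $\ell^1$, now returns $u^*$.

Choose a maximal minor $\Delta(\theta,X)$ of $J(\theta,X)$ that is nonzero at $(\theta^0,X^1)$. Let $\ell(\theta,X)$ be the kernel vector that agrees with $\Delta\ell^1$ outside the columns of this minor. By Cramer's rule its entries are admissible, and it equals $\Delta\ell^1$ at $(\theta^0,X^1)$. Define $u(\theta,X)$ from it by (4), with $X^g$ in place of $U$. The function

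$$\Delta(\theta,X)\,\det H(\theta_g,u(\theta,X))$$

is admissible and is nonzero at $(\theta^0,X^1)$. Lemma A.3 gives (ii). ∎

## A.3. Proof of Theorem 4.3

Let $q=\dim\mathcal P=G(p+1)+\sum_g|E_g|$. The competing mixtures lie in finitely many spaces $\mathcal P'$ of the same form, one for each list of graphs. Each has dimension at most $q$, with equality only if it has $G$ components. Fix one such space, and write $M'$ for its marginal map.

*Step 1: reduction to an identity.* By Lemma A.6, $M$ is an immersion on an open subset of $\mathcal P$ of full measure. Cover this subset by countably many open sets $O$, on each of which $\Pi M$ is a diffeomorphism for some coordinate projection $\Pi$ onto $\mathbb R^q$.

By Sard's theorem, $\Pi M(\omega)$ is a regular value of $\Pi M'$ for almost every $\omega\in O$. If $\dim\mathcal P'<q$, this value is not attained and we are done. Otherwise, cover the regular points of $\Pi M'$ by countably many open sets on which it is a diffeomorphism. For almost every $\omega$, each solution of $M'(\omega')=M(\omega)$ then equals $\psi(\omega)$ for one of countably many analytic diffeomorphisms $\psi=(\Pi M')^{-1}\Pi M$.

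On each connected component of the domain of $\psi$, the map $M'\circ\psi-M$ vanishes either on a null set or identically. It remains to show that, in the second case, $\psi(\omega)$ is a relabeling of $\omega$.

*Step 2: the components span the same space.* Write $\psi(\omega)=(\pi'_i,\theta'_i)_{i\le G}$, $m_g=m(\theta_g)$ and $m'_i=m(\theta'_i)$. Let $\mathcal T_g$ and $\mathcal T'_i$ be the ranges of the differentials $Dm_g$ and $Dm'_i$ on their graphical models. The two immersions have the same tangent space,

$$\mathcal T=\bigoplus_g(\mathbb Rm_g\oplus\mathcal T_g)=\bigoplus_i(\mathbb Rm'_i\oplus\mathcal T'_i). \tag{7}$$

Hence there are scalars $c_{ig}$ and vectors $v_{ig}$, analytic in $\omega$, such that

$$m'_i=\sum_g\big(c_{ig}m_g+Dm_g\,v_{ig}\big).$$

Differentiate this identity in a direction $\xi$ that moves only $\theta_g$. The derivative of the left side lies in $\mathcal T'_i$. Every term on the right, except possibly $D^2m_g[v_{ig},\xi]$, lies in $\mathcal T$. So this term lies in $\mathcal T$ as well.

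Take its inner product with the vector $\ell\in\ker J=\mathcal T^\perp$ from Lemma A.6. Since $\xi$ is arbitrary and the Hessian is invertible, $v_{ig}=0$ almost everywhere, and hence everywhere. Thus

$$m'_i=\sum_gc_{ig}m_g. \tag{8}$$

By (7), the matrix $(c_{ig})$ is invertible, and the two families of components span a common space $\Lambda$.

*Step 3: the components coincide.* Differentiating (8) in $\theta_g$ gives $c_{ig}\mathcal T_g\subseteq\mathcal T'_i+\Lambda$. By (7), the spaces $\mathcal T'_i+\Lambda$ meet pairwise in $\Lambda$, and $\mathcal T_g\not\subseteq\Lambda$. So each column of $(c_{ig})$ has at most one nonzero entry.

By invertibility, after relabeling we have $m'_g=c_{gg}m_g$ for all $g$. The coordinate $S=\emptyset$ gives $c_{gg}=1$, and injectivity of $m$ gives $\theta'_g=\theta_g$. Linear independence of the $m_g$ then gives $\pi'=\pi$. ∎

## A.4. Proofs of Theorem 4.4 and Corollary 4.5

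Complete graphs satisfy Condition 4.1, and for them Condition 4.2 with $w=G$ reads $GN_2<N_d$. So Theorem 4.4(i) is a case of Theorem 4.3. Part (ii) follows from Lemma A.6(i) and the submersion theorem.

For the corollary, note that

$$\frac{3N_3}{N_2}=p-1+\frac{4p+8}{p^2+p+2}.$$

For $p\ge5$ the last fraction lies strictly between 0 and 1. Thus $GN_2<N_3$ if $3G\le p-1$, and $GN_2>N_3$ otherwise. For $p=3,4$ we have $2N_2>N_3$. This proves (i).

For $d=p$, the equality $GN_2=2^p$ requires $(2p+1)^2+7=8N_2$ to be a power of two. By Nagell (1961), $x^2+7$ is a power of two for a positive integer $x$ only when $x\in\{1,3,5,11,181\}$. With $G\ge2$, this leaves exactly the two excluded pairs. This proves (ii). ∎

## A.5. Proof of Theorem 4.6

Almost every $\omega^*$ has networks exactly $E_1,\dots,E_G$, is identified as in Theorem 4.3, and is a point at which $M$ is an immersion on $\mathcal P$. Fix such an $\omega^*$. The constants below depend only on $\omega^*$, $d$ and $\mathcal O$.

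The set $\mathcal O^*=\{\omega\in\mathcal O:\|\omega\|_0\le\|\omega^*\|_0\}$ is compact. A member of it that is close to a relabeling of $\omega^*$ contains every true edge, and so has exactly the true networks. Using the immersion property near these relabelings, and identification with compactness elsewhere, we obtain

$$\operatorname{dist}(\omega,\omega^*)\le C_0\|M(\omega)-M(\omega^*)\|,\qquad\omega\in\mathcal O^*. \tag{9}$$

Let $\hat h_S$ be the empirical marginals, and put

$$\eta=\max_{|S|=d,\ y}|\hat h_S(y)-h_S(y;\omega^*)|,\qquad D(\omega)=\sum_{|S|=d}\mathrm{KL}\big(\hat h_S\,\|\,h_S(\cdot\,;\omega)\big).$$

All cell probabilities are positive, so bounding KL by $\chi^2$ gives $D(\omega^*)\le C_1\eta^2$. By (1),

$$D(\hat\omega)+\lambda\|\hat\omega\|_0\le C_1\eta^2+\lambda\|\omega^*\|_0. \tag{10}$$

Suppose that $C_1\eta^2<\lambda$. Edge counts are integers, so (10) gives $\hat\omega\in\mathcal O^*$. By (9), Pinsker's inequality and (10),

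$$\operatorname{dist}(\hat\omega,\omega^*)\le C_2\big(\eta+D(\hat\omega)^{1/2}\big)\le C_3\lambda^{1/2}.$$

If $\lambda_0$ is small enough, $\hat\omega$ therefore has the true networks. The penalties in (10) then cancel, and the first inequality above gives $\operatorname{dist}(\hat\omega,\omega^*)\le C_4\eta$.

Finally, Hoeffding's inequality and a union bound give

$$\Pr(\eta\ge x)\le2^{d+1}\binom pd e^{-2nx^2}.$$

Taking $x=\min\{(\lambda/C_1)^{1/2},\ \epsilon/C_4\}$ completes the proof. ∎
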